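\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\EM}{E_{\rm M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}

\title{When Is Marton's Error Exponent Continuous?\\ An Exact Criterion via Constraint Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marton's error exponent governs the excess-distortion probability of lossy source codes. Marton asked whether it is continuous in the rate, and Ahlswede answered with a counterexample. This paper characterizes the distortion measures for which the answer is yes. We consider sources of full support on a finite alphabet in which each letter has a zero-distortion reproduction, and jumps at positive rates below the maximal rate. No source has a jump at any positive distortion level if and only if a one-parameter family of linear programs satisfies a monotonicity condition. For almost every square distortion matrix with zero diagonal, either no source has a jump or almost every source has jumps over an interval of distortion levels. For independent uniform entries, the second alternative has probability tending to one as the alphabet grows. Binary sources never have a jump, while a weighted Hamming distortion on three letters produces one for almost every source. Under squared error with real reproductions, every log-concave source on three, or on at least five, equally spaced points has jumps over an interval of distortion levels. Among continuous, even, strictly increasing and unbounded difference distortions on the line, only multiples of absolute error never produce a jump.
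\end{abstract}

\section{Introduction}

Error exponents describe how fast the failure probability of an optimal code decays with the blocklength. For lossy compression of a discrete memoryless source, Blahut \cite{blahut} obtained an achievable exponent and Marton \cite{marton} found the optimal one. Marton's upper and lower bounds agree wherever her exponent is continuous in the rate, and she left its continuity open. Ahlswede \cite{ahlswede} showed that the exponent can jump, because the rate-distortion (RD) function can have a non-global local maximum in the source distribution. He also showed that this does not happen for Hamming distortion.

The same local maxima make the exponent difficult to compute. Jitsumatsu \cite{jitsumatsu} computed its inverse by a search over two parameters. Ye \emph{et al.} \cite{ye} decoupled the constraints of the RD problem and obtained a convex problem for each value of one slope parameter. Both works test their algorithms on Ahlswede's counterexample, with at least $520$ letters, and \cite{jitsumatsu} reports that examples chosen without special care often show no such behavior. To our knowledge, it has remained unknown which distortion measures allow a jump, whether jumps are exceptional, and whether they occur under squared or absolute error.

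We answer these questions using the fixed-slope convexity behind \cite{ye}. It shows that a local maximizer of the RD function solves a linear program that does not involve the source. From this we derive a necessary and sufficient condition for continuity (Theorem~\ref{thm:criterion}). For generic square matrices with zero diagonal, the condition becomes a zero--one law over sources, and large matrices with independent uniform entries fall on the discontinuous side with high probability (Theorem~\ref{thm:generic}). We also determine the operational exponent at a jump (Theorem~\ref{thm:atjump}). We then find the smallest alphabets that allow a jump (Theorem~\ref{thm:small}). Under squared error, jumps occur for all log-concave sources on $M$ equally spaced points with $M=3$ or $M\ge5$ (Theorem~\ref{thm:squared}). Finally, absolute error is the only member, up to scale, of a natural class of difference distortions that never produces a jump (Theorem~\ref{thm:absolute}).

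\section{Marton's Error Exponent}

The source alphabet $\X$ has $M$ letters. The reproduction alphabet $\Y$ is a compact metric space, possibly finite. The distortions $d_i(y)=d(x_i,y)$ are continuous in $y$ and satisfy the usual normalization
\begin{equation}\label{eq:normal}
\min_{y\in\Y}d_i(y)=0\quad\text{for every }i.
\end{equation}
For the distortions on the real line considered below, $\Y=\mathbb R$ is equivalent to the convex hull of $\X$, since projection onto the hull increases no distortion. Logarithms are natural. A \emph{source} is a distribution $q\in\PP(\X)$ of full support, and ``almost every'' refers to Lebesgue measure.

For $\Delta>0$, let $R(\Delta,p)$ be the RD function and let $R_{\max}(\Delta)=\max_pR(\Delta,p)$. Marton's exponent is
\begin{equation}\label{eq:marton}
\EM(R,\Delta,q)=\min\{\KL(p\Vert q): p\in\PP(\X),\ R(\Delta,p)\ge R\},\qquad 0\le R\le R_{\max}(\Delta).
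\end{equation}
It is nondecreasing in $R$, and it is left-continuous by compactness. We allow every $\Delta>0$, including levels with $R(\Delta,q)=0$. Let $P^k(R,\Delta,q)$ be the least probability that the average distortion exceeds $\Delta$, over codes of length $k$ with at most $e^{kR}$ codewords. Marton \cite{marton} proved that
\begin{equation}\label{eq:sandwich}
\EM(R-0,\Delta,q)\le\liminf_{k\to\infty}\frac{-\log P^k}{k}\le\limsup_{k\to\infty}\frac{-\log P^k}{k}\le\EM(R+0,\Delta,q).
\end{equation}
These bounds pass from finite to compact $\Y$ by taking finer and finer finite nets.

We say that $q$ \emph{has a jump at level $\Delta$} if $\EM(R+0,\Delta,q)>\EM(R,\Delta,q)$ for some $0<R<R_{\max}(\Delta)$. The following link with local maxima underlies \cite{marton,ahlswede}.

\begin{lemma}\label{lem:local}
Let $0<R<R_{\max}(\Delta)$. If the exponent jumps at $R$, then every minimizer in \eqref{eq:marton} is a local maximizer of $R(\Delta,\cdot)$ with value $R$. Conversely, if $p$ is a local maximizer with value $R$, then the exponent of every source close enough to $p$ jumps at $R$.
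\end{lemma}
\begin{proof}
We have $\EM(R+0,\Delta,q)=\inf\{\KL(p'\Vert q):R(\Delta,p')>R\}$. At a jump, no minimizer lies in the closure of the set in this infimum, which gives the first claim. For the converse, $p$ is at positive distance from that set. As $q\to p$, Pinsker's inequality keeps the infimum away from zero, while $\EM(R,\Delta,q)\le\KL(p\Vert q)\to0$.
\end{proof}

\section{Linear Programming Model}

For a slope $\zeta\ge0$ and $r\in\PP(\Y)$, put
\[
Z_i(\zeta,r)=\int e^{-\zeta d_i}\,dr,\qquad L(\zeta,p,r)=-\sum_ip_i\log Z_i(\zeta,r),\qquad B(\zeta,p,r)=\frac{\partial L}{\partial\zeta}(\zeta,p,r).
\]
Both $L$ and $B$ are jointly continuous, and $L$ is concave in $\zeta$, linear in $p$ and convex in $r$. The dual form of the RD problem \cite{berger,csiszar} reads
\begin{equation}\label{eq:dual}
R(\Delta,p)=\max_{\zeta\ge0}\,[F(\zeta,p)-\zeta\Delta],\qquad
F(\zeta,p)=\min_rL(\zeta,p,r)=\max_{a\in A_\zeta}\sum_ip_i\log\frac{a_i}{p_i},
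\end{equation}
where
\[
A_\zeta=\Big\{a\ge0:\ \sum_ia_ie^{-\zeta d_i(y)}\le1\ \text{ for all }y\in\Y\Big\}.
\]
Thus $F$ is continuous, and it is concave in each of its two arguments. By \eqref{eq:normal}, every $a\in A_\zeta$ has $a_i\le1$. Hence $0\le F\le\log M$, and optimal slopes in \eqref{eq:dual} are at most $(\log M)/\Delta$.

Write $|a|=\sum_ia_i$. The last sum in \eqref{eq:dual} equals $\log|a|-\KL(p\Vert a/|a|)$. Together with the minimax theorem, this gives
\begin{equation}\label{eq:G}
G(\zeta):=\max_pF(\zeta,p)=\log\max_{a\in A_\zeta}|a|=-\log\max_r\min_iZ_i(\zeta,r).
\end{equation}
These are dual linear programs, and $R_{\max}(\Delta)=\max_\zeta[G(\zeta)-\zeta\Delta]$. The function $G$ is continuous, bounded and nondecreasing, with $G(0)=0$. The ratio $G(\zeta)/\zeta$ is nonincreasing, because each $F(\cdot,p)$ is concave and vanishes at $0$.

Let $P_\zeta$ and $Q_\zeta$ be the sets of optimal $p$ and optimal $r$ in \eqref{eq:G}. They are compact and convex, and $p\in P_\zeta$ exactly when $a=e^{G(\zeta)}p$ lies in $A_\zeta$. For such $a$ and $r\in Q_\zeta$ we have $1\le\sum_ia_iZ_i\le1$. This yields complementary slackness: $Z_i=e^{-G(\zeta)}$ on $\supp p$, and the constraint in $A_\zeta$ is tight on $\supp r$. In particular,
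\[
B(\zeta,p,r)=e^{G(\zeta)}\sum_ip_i\int d_i\,e^{-\zeta d_i}\,dr
\]
is bilinear on $P_\zeta\times Q_\zeta$. It is the mean distortion of the test channel associated with $(p,r)$. For $\zeta>0$, define the set of these distortions,
\begin{equation}\label{eq:D}
\DD(\zeta)=\{B(\zeta,p,r):p\in P_\zeta,\ r\in Q_\zeta\}.
\end{equation}

\begin{remark}
The last program in \eqref{eq:G} is the case $\mu=0$ of the parametric formula in \cite{jitsumatsu}, where it accounts for the flat part of the inverse exponent in Ahlswede's example. The constraints in $A_\zeta$ are written as equalities in the models of \cite{ye}. We need them as inequalities, since some can be slack at the optimum. When $d$ is a metric on $\X=\Y$ and all are tight, $a$ is a weighting and $e^G$ is the magnitude in the sense of \cite{leinster}.
\end{remark}

The next lemma is a local form of the envelope theorem for saddle points \cite{milgrom}.

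\begin{lemma}\label{lem:derivative}
Let $\zeta>0$, and let $U$ be a compact convex neighborhood in $\PP(\X)$ of some $\bar p\in P_\zeta$. Then $G_U(\cdot)=\max_{p\in U}F(\cdot,p)$ has the one-sided derivatives
\[
G_U'(\zeta+)=\max_{p\in P_\zeta\cap U}\ \min_{r\in Q_\zeta}B(\zeta,p,r),\qquad
G_U'(\zeta-)=\min_{p\in P_\zeta\cap U}\ \max_{r\in Q_\zeta}B(\zeta,p,r).
\]
Both belong to $\DD(\zeta)$. The choice $U=\PP(\X)$ gives the derivatives of $G$.
\end{lemma}
\begin{proof}
We have $G_U(\zeta)=G(\zeta)$. If $r$ minimizes $\max_UL(\zeta,\cdot,r)$, then the linear function $L(\zeta,\cdot,r)$ has a local maximum $G(\zeta)$ at $\bar p$. This maximum is global, so $r\in Q_\zeta$. Hence the saddle points of $L(\zeta,\cdot,\cdot)$ on $U\times\PP(\Y)$ form the set $(P_\zeta\cap U)\times Q_\zeta$. For saddle points $(p,r)$ at $\zeta$ and $(p',r')$ at $\zeta'$,
\[
L(\zeta',p,r')-L(\zeta,p,r')\le G_U(\zeta')-G_U(\zeta)\le L(\zeta',p',r)-L(\zeta,p',r).
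\]
As $\zeta'\to\zeta$, limit points of $(p',r')$ are saddle points at $\zeta$. All limits of right difference quotients therefore lie between $\max_p\min_rB$ and $\min_r\max_pB$, which agree by bilinearity. For $\zeta'<\zeta$, division by $\zeta'-\zeta$ reverses the inequalities and gives the second formula.
\end{proof}

Let $\widehat G$ be the least concave majorant of $G$. A gap between the two functions forces jumps, as follows. The proof is in Appendix~\ref{app:criterion}.

\begin{lemma}\label{lem:tangent}
Suppose that $\zeta_*>0$ and $G(\zeta_*)<\widehat G(\zeta_*)$.
\begin{enumerate}
\item[(a)] There are $R_0,\Delta_0>0$ with $G(\zeta)\le R_0+\zeta\Delta_0$ for all $\zeta$, such that the set $T$ where equality holds is compact, avoids $0$ and $\zeta_*$, and has points on both sides of $\zeta_*$.
\item[(b)] Let $\zeta_1<\zeta_2$ be points of $T$ with no point of $T$ between them. For a source $q$, put $e(\zeta)=\min_{p\in P_\zeta}\KL(p\Vert q)$. If
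\[
\limsup_{\zeta\to\zeta_2}e(\zeta)<\min\{e(\zeta):\zeta\in T,\ \zeta\le\zeta_1\},
\]
then $q$ has a jump at every level in some interval $(\Delta_0,\Delta_0+\delta)$. If the condition holds with left and right interchanged, the same is true on some $(\Delta_0-\delta,\Delta_0)$.
\item[(c)] If $T$ is finite and $P_\zeta$ is a singleton for each $\zeta\in T$, then almost every source has a jump at every level in some open interval.
\end{enumerate}
\end{lemma}

\section{Continuity Criterion and Zero--One Law}

\subsection{Criterion for an Arbitrary Distortion Measure}

Call $\DD$ \emph{nonincreasing} if $\min\DD(\zeta)\ge\max\DD(\zeta')$ whenever $0<\zeta<\zeta'$.

\begin{theorem}\label{thm:criterion}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] No source has a jump at any level $\Delta>0$.
\item[(ii)] $\DD$ is nonincreasing.
\item[(iii)] $G$ is concave, and $\DD(\zeta)\subseteq[G'(\zeta+),G'(\zeta-)]$ for every $\zeta>0$.
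\end{enumerate}
If for each $\zeta>0$ at least one of $P_\zeta,Q_\zeta$ is a singleton, they are equivalent to the concavity of $G$ alone.
\end{theorem}

\textit{Sketch of Proof:} A local maximizer of the RD function lies in $P_\zeta$ for its own slope $\zeta$. Under (iii), Lemma~\ref{lem:derivative} makes $\Delta$ a supergradient of $G$ there, so the maximum is global. Each way in which (iii) can fail yields a non-global local maximum. Appendix~\ref{app:criterion} contains the full proof.

When (i) fails, Lemma~\ref{lem:local} gives an open set of sources that have a jump and satisfy $R(\Delta,q)>0$. The criterion is therefore unchanged if only such levels are admitted. For Hamming distortion, $P_\zeta$ is a singleton and $G(\zeta)=\log M-\log(1+(M-1)e^{-\zeta})$ is concave, which recovers Ahlswede's continuity result.

\subsection{Generic and Random Distortion Matrices}

Theorem~\ref{thm:criterion} concerns the existence of one source with a jump. For a generic matrix, one such source implies almost all.

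\begin{theorem}\label{thm:generic}
Consider $M\times M$ distortion matrices, $M\ge2$, with zero diagonal and positive off-diagonal entries.
\begin{enumerate}
\item[(a)] Almost every such matrix has the following property. If $G$ is concave, no source has a jump at any level. If $G$ is not concave, almost every source has a jump at every level in some open interval, which may depend on the source.
\item[(b)] If the off-diagonal entries are independent and uniform on $(0,1)$, the second alternative has probability tending to $1$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

\textit{Sketch of Proof:} Generically, the optimal $a$ is non-unique only at convex corners of $G$, and the line in Lemma~\ref{lem:tangent} touches $G$ finitely often. In a large random matrix, three nearly isolated letters destroy concavity. Appendix~\ref{app:generic} contains the full proof.

\subsection{The Operational Exponent at a Jump}

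At a jump, the bounds \eqref{eq:sandwich} differ. The lower bound is the correct one, so the preceding results describe the operational exponent at every rate in the range.

\begin{theorem}\label{thm:atjump}
For every source $q$, every $\Delta>0$ and every $0<R<R_{\max}(\Delta)$, optimal codes with at most $e^{kR}$ codewords satisfy
\[
\lim_{k\to\infty}-\frac1k\log P^k(R,\Delta,q)=\EM(R,\Delta,q).
\]
\end{theorem}

The proof, in Appendix~\ref{app:atjump}, bounds the probability of a distortion ball by tilting, as in \cite{kostina}.

\section{Examples and Discussions}

\subsection{The Smallest Counterexample}

\begin{theorem}\label{thm:small}
If $|\X|\le2$ or $|\Y|\le2$, no source has a jump at any level. For the weighted Hamming distortion
\begin{equation}\label{eq:three}
\big(d(x_i,y_j)\big)=\begin{pmatrix}0&3&3\\1&0&1\\3&3&0\end{pmatrix},
\end{equation}
almost every source has a jump at every level in some open interval.
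\end{theorem}

The proof is in Appendix~\ref{app:small}. In \eqref{eq:three}, the distribution that is hardest to compress omits the middle letter at small slopes. At a critical slope that letter enters with positive mass, and the mean distortion \eqref{eq:D} goes up.

\subsection{Squared Error and Absolute Error}

For squared error we shift and scale the alphabet so that its extreme letters are $\pm1$.

\begin{theorem}\label{thm:squared}
Let $d(x,y)=(x-y)^2$ and $\Y=\mathbb R$. Let $\X=-\X\subset[-1,1]$ be finite and contain $\pm1$ and a letter with $|x|\le1/5$. There is $\Delta_0\in(0,1/3)$, depending only on $\X$, such that each source with
\begin{equation}\label{eq:qcond}
q(x)q(-x)\ge q(1)q(-1)\quad\text{for all }x\in\X
\end{equation}
has a jump at every level in an interval $(\Delta_0,\Delta_0+\delta)$, where $\delta>0$ may depend on $q$. This includes every log-concave source on $M$ equally spaced points, for $M=3$ and for all $M\ge5$.
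\end{theorem}

The proof is in Appendix~\ref{app:squared}. On these grids the theorem covers uniform, binomial, discretized Gaussian and discretized Laplacian sources. The uniform source has variance above $1/3$, so it has jumps at levels where $R(\Delta,q)>0$. Blahut's exponent is the lower convex envelope of Marton's \cite[Lemma~1]{jitsumatsu}. It is therefore strictly suboptimal, at some rates and levels, for all these sources.

\begin{theorem}\label{thm:absolute}
Let $d(x,y)=\rho(x-y)$ and $\Y=\mathbb R$, where $\rho$ is continuous and even, $\rho(0)=0$, and $\rho$ is strictly increasing and unbounded on $[0,\infty)$. No source on any finite alphabet $\X\subset\mathbb R$ has a jump if and only if $\rho(t)=c|t|$ for some $c>0$.
\end{theorem}

The proof is in Appendix~\ref{app:absolute}.

\section{Conclusion}

The continuity of Marton's exponent for all sources is decided by a family of linear programs built from the distortion measure alone. Continuity holds for binary alphabets and for absolute error on the line. It fails for most large square matrices with zero diagonal, and for common discrete sources under squared error. Our proofs locate intervals of distortion levels at which jumps occur, but they give no useful lower bound on the lengths of these intervals or on the heights of the jumps. Theorem~\ref{thm:squared} also leaves the grid of four equally spaced points undecided.

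\appendices

\section{Proof of Lemma~\ref{lem:tangent} and Theorem~\ref{thm:criterion}}\label{app:criterion}

\subsubsection{Proof of Lemma~\ref{lem:tangent}}
(a) Let $R_0+\zeta\Delta_0$ be a supporting line of $\widehat G$ at $\zeta_*$. Since $G\ge0$, we have $R_0,\Delta_0\ge0$. Suppose that $\Delta_0=0$. Then $R_0=\sup G>G(\zeta_*)$. As $G$ is continuous and nondecreasing, for small $\kappa>0$ a line of small positive slope through $(\zeta_*+\kappa,R_0)$ still majorizes $G$. It lies below $\widehat G$ at $\zeta_*$, which is impossible.

Hence $\Delta_0>0$, and $T$ is compact because $G$ is bounded. The line touches $G$ on each side of $\zeta_*$, since otherwise a small tilt would give a majorant that is lower at $\zeta_*$. If $R_0=0$, a contact to the right of $\zeta_*$ and the monotonicity of $G(\zeta)/\zeta$ would give $\zeta_*\in T$. So $R_0>0$ and $0\notin T$.

(b) The map $\zeta\mapsto P_\zeta$ has a closed graph. Thus $e$ is lower semicontinuous, and it is continuous wherever $P_\zeta$ is a singleton. Fix $\bar\zeta\in(\zeta_1,\zeta_2)$. For $\Delta=\Delta_0+\varepsilon$, let
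\[
R_\Delta=\max_{\zeta\ge\bar\zeta}\,[G(\zeta)-\zeta\Delta],
\]
attained at $\zeta_\Delta$. Then
\[
R_0-\zeta_2\varepsilon\le R_\Delta\le R_0-\bar\zeta\varepsilon<R_0-\zeta_1\varepsilon\le R_{\max}(\Delta),
\]
so $0<R_\Delta<R_{\max}(\Delta)$ for small $\varepsilon>0$. Slopes larger than $\zeta_2$ do worse than $\zeta_2$. Hence $\zeta_\Delta\in[\bar\zeta,\zeta_2]$, and $\zeta_\Delta\to\zeta_2$ as $\varepsilon\downarrow0$. Also $\EM(R_\Delta,\Delta,q)\le e(\zeta_\Delta)$.

Suppose that there is no jump at $R_\Delta$ along a sequence $\varepsilon\downarrow0$. Then there are $p_\Delta$ with $R(\Delta,p_\Delta)>R_\Delta$ and $\KL(p_\Delta\Vert q)\le e(\zeta_\Delta)+\varepsilon$. An optimal slope of $p_\Delta$ must be smaller than $\bar\zeta$. A limit point $(\zeta,p)$ of these slopes and distributions satisfies $F(\zeta,p)-\zeta\Delta_0\ge R_0$. Hence $\zeta\in T$, $\zeta\le\zeta_1$ and $p\in P_\zeta$, contrary to the hypothesis. The mirror statement follows in the same way with $\Delta=\Delta_0-\varepsilon$ and the maximum over $\zeta\le\bar\zeta$, since optimal slopes stay bounded.

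(c) If $p\in P_\zeta\cap P_{\zeta'}$ with $\zeta<\zeta'$ in $T$, the concavity of $F(\cdot,p)$ gives $[\zeta,\zeta']\subseteq T$. So distinct points of the finite set $T$ carry distinct distributions. For $p\ne p'$, the function $q\mapsto\KL(p\Vert q)-\KL(p'\Vert q)$ is analytic and nonconstant. For almost every $q$, the function $e$ therefore has a unique minimizer on $T$. Apply (b) to this minimizer and an adjacent point of $T$. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:criterion}}
When $G$ is concave, write $\partial G(\zeta)=[G'(\zeta+),G'(\zeta-)]$.

\emph{(ii)$\Leftrightarrow$(iii).} Clearly (iii) implies (ii). Under (ii), Lemma~\ref{lem:derivative} shows that the continuous function $G$ has a nonincreasing right derivative, so it is concave. For $\zeta'<\zeta<\zeta''$, the set $\DD(\zeta)$ lies between $G'(\zeta''+)$ and $G'(\zeta'+)$. Letting $\zeta',\zeta''\to\zeta$ gives (iii).

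\emph{(iii)$\Rightarrow$(i).} Let $p$ maximize $R(\Delta,\cdot)$ on a compact convex neighborhood $U$, with value $R>0$ and optimal slope $\zeta>0$. On $U$,
\[
F(\zeta,p')-\zeta\Delta\le R(\Delta,p')\le R=F(\zeta,p)-\zeta\Delta.
\]
So $p$ is a local, hence global, maximizer of the concave function $F(\zeta,\cdot)$. Without any use of (iii), we have obtained
\begin{equation}\label{eq:localLP}
p\in P_\zeta,\qquad R=G(\zeta)-\zeta\Delta.
\end{equation}
The function $\zeta'\mapsto G_U(\zeta')-\zeta'\Delta$ is largest at $\zeta$, so $G_U'(\zeta+)\le\Delta\le G_U'(\zeta-)$. By Lemma~\ref{lem:derivative} and (iii), $\Delta\in\partial G(\zeta)$. Therefore $R=R_{\max}(\Delta)$, and Lemma~\ref{lem:local} gives (i).

\emph{(i)$\Rightarrow$(iii).} By Lemma~\ref{lem:local}, it suffices to find a positive non-global local maximum whenever (iii) fails.

Suppose first that $G$ is not concave, and apply Lemma~\ref{lem:tangent}(a). Let $\Delta=\Delta_0-\varepsilon$, and let $R=\max_{\zeta\le\zeta_*}[G(\zeta)-\zeta\Delta]$ be attained at $\zeta^-$. Since $T$ has points on both sides of $\zeta_*$,
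\[
R_0\le R\le R_0+\zeta_*\varepsilon<R_{\max}(\Delta).
\]
For small $\varepsilon$ we also have $G(\zeta_*)-\zeta_*\Delta<R$. Take $p\in P_{\zeta^-}$. For all $p'$ near $p$, the concave function $F(\zeta,p')-\zeta\Delta$ is larger at $\zeta^-$ than at $\zeta_*$. Its maximum is then attained in $[0,\zeta_*]$, so $R(\Delta,p')\le R=R(\Delta,p)$.

Suppose next that $G$ is concave, but that for some $p\in P_\zeta$ the interval $\{B(\zeta,p,r):r\in Q_\zeta\}$ is not contained in $\partial G(\zeta)$. By Lemma~\ref{lem:derivative} this interval contains $\partial G(\zeta)$. It therefore has an interior point $\Delta\notin\partial G(\zeta)$, and $\Delta>0$. Choose $r^\pm\in Q_\zeta$ with
\[
B(\zeta,p,r^-)<\Delta<B(\zeta,p,r^+).
\]
These inequalities persist for $p'$ near $p$. Put $R=G(\zeta)-\zeta\Delta$. By the concavity of $L$ in the slope,
\[
F(\zeta',p')-\zeta'\Delta\le R+(\zeta'-\zeta)\big(B(\zeta,p',r^\pm)-\Delta\big).
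\]
Using $r^-$ for $\zeta'\ge\zeta$ and $r^+$ for $\zeta'<\zeta$ gives $R(\Delta,p')\le R=R(\Delta,p)$. The case $\zeta'=0$ gives $R>0$. Finally, $R<R_{\max}(\Delta)$ because $\Delta\notin\partial G(\zeta)$.

If $P_\zeta$ or $Q_\zeta$ is a singleton, Lemma~\ref{lem:derivative} shows that $\DD(\zeta)$ is the interval between the two one-sided derivatives of $G$. This proves the last assertion. \hfill$\square$

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

Let $Z=(z_{ij})$ with $z_{ij}=e^{-\zeta d_{ij}}$. Its $n=M(M-1)$ off-diagonal entries range over $\Omega=(0,1)^n$. With $a=e^Gp$ and $b=e^Gr$, the programs \eqref{eq:G} become
\begin{equation}\label{eq:LP}
e^{G}=\max\{\one^{\top}a:Z^{\top}a\le\one,\ a\ge0\}=\min\{\one^{\top}b:Zb\ge\one,\ b\ge0\},
\end{equation}
and $B(\zeta,p,r)=-e^{-G}a^{\top}Z'b$, where $Z'=dZ/d\zeta$.

\subsubsection{The generic conditions}
For nonempty index sets $I,J$, define the \emph{tall} polynomial $f_{IJ}=\det[Z_{IJ}\mid\one]$ if $|I|=|J|+1$. Define the \emph{wide} polynomial $f_{IJ}=\det[Z_{IJ}^{\top}\mid\one]$ if $|J|=|I|+1$. Discard those of the form $\pm(1-z_{ij})$, which do not vanish on $\Omega$.

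The remaining polynomials are irreducible and pairwise non-proportional. For determinants of order two this is clear, as they are distinct differences of two variables. For order $m\ge3$, subtract the last column from the others and multiply the rows by new variables $t_1,\dots,t_m$. The nonzero entries are now algebraically independent, and each row and column has at most one zero. Such a matrix has no $s\times(m-s)$ zero submatrix with $0<s<m$; that is, it is fully indecomposable. By a theorem of Frobenius, the determinant of a fully indecomposable matrix whose nonzero entries are independent variables is irreducible, and it involves all these variables \cite[Secs.~4.2 and~9.2]{brualdi}. The row scaling is an invertible change of variables once the $t_i$ are inverted, so $f_{IJ}$ is irreducible. Its variables are the off-diagonal entries in $I\times J$, and these determine $(I,J)$.

Let $\Sigma\subset\Omega$ be the set where two of these polynomials vanish, or where one vanishes together with its gradient. It is semialgebraic of dimension at most $n-2$. Hence the smooth map
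\[
(Z,\zeta)\longmapsto(-\zeta^{-1}\log z_{ij})_{i\ne j}
\]
sends $\Sigma\times(0,\infty)$ to a null set. Apply Sard's theorem to the same map on each $(\{f_{IJ}=0\}\setminus\Sigma)\times(0,\infty)$. For almost every $d$ we obtain:
\begin{enumerate}
\item[(A)] At each $\zeta>0$, at most one of the functions $f_{IJ}(Z(\zeta))$ vanishes, and its zero is simple.
\item[(B)] $\one^{\top}\adj(d_{IJ})\one\ne0$ for every square submatrix $d_{IJ}$.
\end{enumerate}
Condition (B) is generic because its left side is a nonzero polynomial. It equals $1$ in order one. In order $m\ge2$ it equals $\pm m$ at a permutation matrix that avoids the prescribed zeros.

\subsubsection{Proof of part (a)}
Fix $d$ satisfying (A) and (B). We first show that
\begin{equation}\label{eq:corner}
P_\zeta\text{ is not a singleton}\quad\Longrightarrow\quad G'(\zeta+)>G'(\zeta-).
\end{equation}
Let $b$ be an optimal vertex in \eqref{eq:LP}, let $J=\supp b$, and let $I$ be the set of its tight rows. Then $Z_{IJ}$ has full column rank. Let $\alpha\ne0$ be a difference of two optimal vectors $a$. By complementary slackness, $\alpha$ is supported on $I$ and $\alpha^{\top}Z_{IJ}=0$, so $|I|>|J|$. Since $Z_{IJ}b_J=\one$, every tall $f_{I'J}$ with $I'\subseteq I$ vanishes. By (A), $|I|=|J|+1$ and no wide polynomial vanishes. The same argument with the two programs exchanged shows that two distinct optimal vectors $b$ would make a wide polynomial vanish. Thus $b$ is unique.

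The square matrix $C=[Z_{IJ}\mid\one]$ has left null vector $\alpha$ and right null vector $v=(b_J,-1)$. As the zero of $\det C$ is simple, $\adj C=c\,v\alpha^{\top}$ with $c\ne0$, and
\[
0\ne(\det C)'=\operatorname{tr}\big(\adj(C)\,C'\big)=c\,\alpha^{\top}Z'b.
\]
So $B$ is not constant on $P_\zeta\times Q_\zeta$, while $Q_\zeta$ is a singleton. Lemma~\ref{lem:derivative} gives \eqref{eq:corner}.

If $G$ is concave, every $P_\zeta$ is a singleton by \eqref{eq:corner}, and Theorem~\ref{thm:criterion} excludes jumps.

Otherwise, take the line and the set $T$ from Lemma~\ref{lem:tangent}(a). A line above $G$ cannot touch it at a convex corner, so $P_\zeta$ is a singleton on $T$. By Lemma~\ref{lem:tangent}(c), it remains to show that $T$ is finite. At each $\zeta$, an optimal vertex gives $e^G=\one^{\top}Z_{IJ}^{-1}\one$ for some nonsingular square submatrix. If $T$ were infinite, one submatrix, of order $m$ say, would satisfy
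\[
\one^{\top}\adj(Z_{IJ})\one=e^{R_0+\zeta\Delta_0}\det Z_{IJ}
\]
at infinitely many points of a compact set. By analyticity this would hold for all $\zeta$. Put $W=Z_{IJ}-\one\one^{\top}=-\zeta d_{IJ}+O(\zeta^2)$. The rank-one determinant formula gives
\[
\det W=(1-e^{R_0+\zeta\Delta_0})\det Z_{IJ},\qquad
\det Z_{IJ}=(-\zeta)^{m-1}\one^{\top}\adj(d_{IJ})\one+O(\zeta^m).
\]
Since $\det W=O(\zeta^m)$ as $\zeta\to0$ and $R_0>0$, this contradicts (B).

\subsubsection{Proof of part (b)}
Set $\varepsilon=M^{-7/5}$, $\varepsilon'=M^{-29/20}$ and $\eta=M^{-7}$. For $i\ne j$, draw an arc $i\to j$ when $d_{ij}\le\varepsilon$. The \emph{threshold} of two entries $\alpha,\beta>0$ is the solution $\tau$ of $e^{-\tau\alpha}+e^{-\tau\beta}=1$. The following three events have probability tending to one.
\begin{itemize}
\item Every connected component is a tree with at most two arcs. Indeed, the expected numbers of opposite pairs and of connected triples of arcs are $O(M^2\varepsilon^2)$ and $O(M^4\varepsilon^3)$.
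\item Some row has two entries in $[\varepsilon'/2,\varepsilon']$. Indeed, the rows are independent, and each has this property with probability of order $(M\varepsilon')^2=M^{-9/10}$.
\item Any two disjoint pairs of off-diagonal entries, each pair lying in one row or one column, have thresholds with $|\log\tau-\log\tau'|>2\eta$. To see this, note that $\tau\max(\alpha,\beta)$ depends only on $\alpha/\beta$. The variable $\log\max(\alpha,\beta)$ is independent of this ratio and has density at most $2$. A union bound gives failure probability $O(M^6\eta)$.
\end{itemize}

Assume these events. Let $S(\zeta)$ be the value of \eqref{eq:LP} after the off-diagonal $z_{ij}$ outside the arcs are replaced by zero. Feasible vectors still have $a_i\le1$, so
\begin{equation}\label{eq:truncate}
0\le\log S(\zeta)-G(\zeta)\le Me^{-\zeta\varepsilon}.
\end{equation}
The value $S$ is a sum over components. Write $z\ge z'$ for the entries on the arcs of a component. Solving the small programs gives
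\[
\begin{array}{ll}
1&\text{for an isolated letter},\\
2-z&\text{for one arc},\\
3-z-z'+zz'&\text{for a directed path},\\
2+(1-z-z')^+&\text{for two arcs with a common tail},\\
3-z-z'&\text{for two arcs with a common head, if }z+z'\le1,\\
1+(1-z')/z&\text{for two arcs with a common head, if }z+z'\ge1.
\end{array}
\]
The two entries in the second event form a component with a common tail. Let $\tau$ be its threshold, and put $\zeta=\tau(1+s)$ with $|s|\le\eta$. By the third event, no other component changes formula in this range. Hence
\[
S=S_0(s)+(1-z-z')^+,\qquad 1\le S_0\le M,\qquad |S_0'|+|S_0''|=O(M),
\]
where $z,z'$ now belong to the chosen component. The derivative bound holds because $w\log w$ and $w\log^2w$ are bounded on $(0,1)$, and the denominator in the last formula of the list is at least $1/2$.

At $s=0$ we have $z+z'=1$ and $z^2\le z'\le z$. The derivative of $1-z-z'$ there is $-z\log z-z'\log z'>1/2$. Thus the central second difference of $\log S$, with step $\eta$ in $s$, is at least
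\[
c\,\eta/M-O(M^2\eta^2)=cM^{-8}-O(M^{-12})
\]
for an absolute constant $c>0$. Since $\tau\varepsilon\ge(\varepsilon/\varepsilon')\log2=M^{1/20}\log2$, the error in \eqref{eq:truncate} is $o(M^{-8})$. For large $M$ the second difference of $G$ is positive, so $G$ is not concave. \hfill$\square$

\section{Proof of Theorem~\ref{thm:atjump}}\label{app:atjump}

By \eqref{eq:sandwich} and left-continuity, only the converse at a jump is needed. Let $p$ be a minimizer in \eqref{eq:marton}. By Lemma~\ref{lem:local} and \eqref{eq:localLP}, there is $\zeta>0$ with $p\in P_\zeta$ and $R=G(\zeta)-\zeta\Delta$. Put $V(i|y)=e^{G(\zeta)}p_ie^{-\zeta d_i(y)}$, so that $\sum_iV(i|y)\le1$. For a codeword $y^k$, write $\sigma=\sum_td(x_t,y_t)$. Then
\begin{equation}\label{eq:ball}
p^k\{\sigma\le k\Delta\}=e^{-kR}\sum_{x^k}w(x^k)\prod_tV(x_t|y_t),\qquad w(x^k)=e^{-\zeta(k\Delta-\sigma)}\,1\{\sigma\le k\Delta\}\le1.
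\end{equation}
The bound $\sum_iV(i|y)\le1$ implies $\max_{i\in\supp p}d_i(y)\ge G(\zeta)/\zeta=\Delta+R/\zeta$ for every $y$. If the probability in \eqref{eq:ball} is positive, some $y_t$ also has $\min_{i\in\supp p}d_i(y_t)\le\Delta$. Two letters of $\supp p$ then have distortions at $y_t$ that differ by at least $R/\zeta$. Whatever the other coordinates are, one of these two letters gives $w\le e^{-R}$. So the sum in \eqref{eq:ball} is at most $1-c$, where
\[
c=(1-e^{-R})\min_{i\in\supp p,\ y\in\Y}V(i|y)>0.
\]
A code with at most $e^{kR}$ codewords therefore leaves uncovered a set of $p^k$-probability at least $c$. By the law of large numbers, for each $\varepsilon>0$ this set has $q^k$-probability at least $(c-o(1))e^{-k(\KL(p\Vert q)+\varepsilon)}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

\subsubsection{Two source letters}
If $G$ vanishes at some $\zeta>0$, its monotonicity properties make it vanish identically, and there is nothing to prove. This covers $|\X|=1$. Assume that $G>0$ on $(0,\infty)$, and call the two letters $0$ and $1$.

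We show that near each $\zeta_0>0$ there is a smooth $\Gamma\ge G$ with $\Gamma(\zeta_0)=G(\zeta_0)$ and $\Gamma''(\zeta_0)\le0$. This implies that $G$ is concave. Otherwise, for small $\varepsilon>0$, the function $G-\varepsilon\zeta^2$ minus a suitable affine function would have an interior local minimum, where $\Gamma''\ge2\varepsilon$.

Rescale $d$ so that $\zeta_0=1$, and let $a$ be optimal. Since $a_i\le1<|a|$, both entries are positive. Put $p=a_1/|a|$. For a letter $y$ whose constraint is tight, $V(i|y)=a_ie^{-d_i(y)}$ is a probability distribution. By complementary slackness, $p$ is an average of $V(1|y)$ over such letters. If one of them has $V(1|y)=p$, then $d_0(y)=d_1(y)=G(1)$, and $\Gamma(\zeta)=\zeta G(1)$ works.

Otherwise, choose two tight letters with values $s<p<t$ of $V(1|y)$. Their $2\times2$ matrix $Z(\zeta)$ is nonsingular near $1$, and $Z(\zeta)^{-1}\one$ is positive there. Hence
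\[
\Gamma(\zeta)=\log\one^{\top}Z(\zeta)^{-1}\one=\log\big(a_0(\zeta)+a_1(\zeta)\big),\qquad Z(\zeta)^{\top}a(\zeta)=\one,
\]
is an upper bound on $G$ that is exact at $1$.

Let $\beta_i$ and $\gamma_i$ be the first and second derivatives of $\log a_i(\zeta)$ at $1$. For each of the two chosen letters, differentiation gives
\begin{equation}\label{eq:diff}
\sum_iV(i|y)(\beta_i-d_i(y))=0,\qquad\sum_iV(i|y)\big[\gamma_i+(\beta_i-d_i(y))^2\big]=0.
\end{equation}
Let $h$ be the binary entropy, let $\ell(w)=\log\frac{w}{1-w}=-h'(w)$, and let $\langle\cdot\rangle_I$ denote the average over an interval $I$. Define $c\in(s,t)$ by $\ell(c)=\langle\ell\rangle_{[s,t]}$, and put
\[
\psi(w)=w(1-w)\big(\ell(w)-\ell(c)\big)^2.
\]
Since $d_i(y)=\log a_i-\log V(i|y)$, the first identity in \eqref{eq:diff} says that
\[
(1-w)(\beta_0-\log a_0)+w(\beta_1-\log a_1)=h(w)\quad\text{for }w=s,t.
\]
Thus $\beta_1-\beta_0=\ell(p)-\ell(c)$. The second identity becomes $(1-w)\gamma_0+w\gamma_1=-\psi(w)$ for $w=s,t$. Consequently,
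\[
\Gamma''(1)=(1-p)\gamma_0+p\gamma_1+p(1-p)(\beta_1-\beta_0)^2=\psi(p)-\frac{(t-p)\psi(s)+(p-s)\psi(t)}{t-s}.
\]

This is nonpositive if $p=c$. By exchanging the source letters, we may assume that $c<p<t$. As $(p-s)/(t-s)\ge(p-c)/(t-c)$, it suffices to prove $\psi(p)/(p-c)\le\psi(t)/(t-c)$. With $x=\ell(w)-\ell(c)$,
\[
\frac{\psi(w)}{w-c}=\frac{(1-w)x}{1-c}\cdot\frac{x}{1-e^{-x}},
\]
and the last factor increases with $w$. It therefore suffices that $(1-w)x$ be no larger at $p$ than at $t$. This is equivalent to
\begin{equation}\label{eq:averages}
\langle\ell(w)-1/w\rangle_{[p,t]}\le\langle\ell(w)\rangle_{[s,t]}.
\end{equation}
We have $\langle\log w\rangle_{[s,t]}\ge\log t-1$ and $\langle\log w\rangle_{[p,t]}=\log t-1+p\langle1/w\rangle_{[p,t]}$. Hence
\[
\langle\log w-1/w\rangle_{[p,t]}-\langle\log w\rangle_{[s,t]}\le-(1-p)\langle1/w\rangle_{[p,t]}\le-(1-p)\langle1/w\rangle_{[p,1]}=\log p.
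\]
Matching the two intervals by an increasing affine map gives
\[
\langle\log(1-w)\rangle_{[s,t]}-\langle\log(1-w)\rangle_{[p,t]}\le\log\frac{1-s}{1-p}\le-\log p.
\]
The last step uses $1-s\le a_0$ and $p/(1-p)=a_1/a_0\le1/a_0$. Adding the two estimates proves \eqref{eq:averages}, so $G$ is concave.

The second condition in Theorem~\ref{thm:criterion}(iii) holds wherever $P_\zeta$ is a singleton. Suppose instead that there are two optimal vectors $a$. They differ by a multiple of $(1,-1)$, and every letter in the support of an optimal $r$ is tight for both. Such a letter has $d_0(y)=d_1(y)=G(\zeta)/\zeta$. Then $\DD(\zeta)$ is a single point, and the condition follows from Lemma~\ref{lem:derivative}.

\subsubsection{Two reproduction letters}
Unless $G$ vanishes identically, the matrix has rows of both forms $(0,\alpha)$ and $(\beta,0)$ with $\alpha,\beta>0$. In the last program of \eqref{eq:G}, only the rows with the largest $\alpha$ and the largest $\beta$ matter. The resulting $2\times2$ program has a unique optimal $r$, and its function $G$ is concave by the preceding argument. Theorem~\ref{thm:criterion} applies.

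\subsubsection{The matrix \eqref{eq:three}}
Put $z=e^{-\zeta}$ and $z_0=(\sqrt5-1)/2$, the simple root of $1+z^3-2z$ in $(0,1)$. For $z\ge z_0$, the vectors $a=b=(1,0,1)/(1+z^3)$ are feasible in \eqref{eq:LP}. For $z\le z_0$, so are
\[
a=\frac{(1-z,\ 1-z^3,\ 1-z)}{1+z^3-2z^4},\qquad b=\frac{(1-z^3,\ 1+z^3-2z,\ 1-z^3)}{1+z^3-2z^4}.
\]
In each case the two sums agree, so the vectors are optimal. Complementary slackness shows that $a$ is unique for $z\ne z_0$. We obtain
\[
e^{G}=\frac{2}{1+z^3}+\frac{(1-z^3)\,(1+z^3-2z)^+}{(1+z^3-2z^4)(1+z^3)}.
\]
Thus $G$ has a convex corner at $z=z_0$ and is not concave. The corner is not in the set $T$ of Lemma~\ref{lem:tangent}. Each of the two rational branches stays bounded as $z\to0$, so neither coincides with $e^{R_0}z^{-\Delta_0}$. By analyticity $T$ is finite, and Lemma~\ref{lem:tangent}(c) applies. \hfill$\square$

\section{Proof of Theorem~\ref{thm:squared}}\label{app:squared}

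Let $\xi=\min_{x\in\X}|x|\le1/5$, and let $p^\circ$ be uniform on $\{-1,1\}$. For $0\le x<1$ and $u>0$, define
\[
\Gamma(u,\zeta)=\zeta+\frac{u^2}{4\zeta}-\log\cosh u,\qquad
\theta_x(u)=\frac{\log\cosh u-\log\cosh xu}{1-x^2},
\]
\[
\Theta_x(u)=\frac{2\tanh u}{u}\,\theta_x(u)=\frac{2\tanh u}{1-x^2}\int_x^1\tanh(us)\,ds.
\]
The first two formulas are also used at $u\le0$. Since $t\mapsto\log\cosh\sqrt t$ is concave, $\theta_x$ and $\Theta_x$ decrease with $x$. As a function of $u$, $\Theta_x$ increases strictly from $0$ to $2/(1+x)>1$. Define $u_0$ by $\Theta_\xi(u_0)=1$, and put $\zeta_0=u_0/(2\tanh u_0)=\theta_\xi(u_0)$.

\subsubsection{Slopes up to $\zeta_0$}
Let $r$ be uniform on $\pm y$ and put $u=2\zeta y$. Then $Z_x=e^{-\zeta x^2-u^2/(4\zeta)}\cosh xu$. For $|x|<1$, we have $Z_x\ge Z_1$ exactly when $\theta_{|x|}(u)\le\zeta$. Therefore
\begin{equation}\label{eq:upper}
G(\zeta)\le\Gamma(u,\zeta)\quad\text{whenever }\theta_\xi(u)\le\zeta.
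\end{equation}
On the other hand, $\sum_xp^\circ_xe^{-\zeta(x-y)^2}=e^{-\Gamma(2\zeta y,\zeta)}$, so $G(\zeta)\ge\min_u\Gamma(u,\zeta)$. The nonnegative minimizer is $u=0$ for $\zeta\le1/2$, and it solves $\zeta=u/(2\tanh u)$ otherwise. For $\zeta\le\zeta_0$ it satisfies the condition in \eqref{eq:upper}. Hence $G=\min_u\Gamma$ on $(0,\zeta_0]$, and in particular $G(1/2)=1/2$.

For $\zeta<\zeta_0$ the condition is strict, so every $p\in P_\zeta$ is supported on $\pm1$. Its two masses are equal. For $\zeta>1/2$ this follows from tightness at both $\pm y$. For $\zeta\le1/2$ it follows because the constraint function has a maximum at $y=0$. Thus
\begin{equation}\label{eq:twopoint}
P_\zeta=\{p^\circ\}\quad\text{for }0<\zeta<\zeta_0.
\end{equation}

\subsubsection{Failure of concavity at $\zeta_0$}
Let $u$ be slightly larger than $u_0$ and put $\zeta=\theta_\xi(u)$. Then $u/(2\zeta)<\tanh u$. There is therefore $t>0$, tending to $0$ as $u\downarrow u_0$, with
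\[
\frac{\sinh u+t\xi\sinh\xi u}{\cosh u+t\cosh\xi u}=\frac{u}{2\zeta}.
\]
Place weights $e^\zeta/2$ at $\pm1$ and $te^{\zeta\xi^2}/2$ at $\pm\xi$, adding the latter two if $\xi=0$. In terms of $v=2\zeta y$, the sum in the definition of $A_\zeta$ is
\[
\Phi(v)=e^{-v^2/(4\zeta)}(\cosh v+t\cosh\xi v),
\]
and $\pm u$ are critical points. At $(t,\zeta)=(0,\zeta_0)$, the only global maxima of $\Phi$ are $\pm u_0$, and they are nondegenerate. For $u$ close to $u_0$, the global maxima remain near $\pm u_0$, where the critical points are unique, so they are $\pm u$. Dividing the weights by $\Phi(u)$ gives a vector in $A_\zeta$. Since $e^{\zeta\xi^2}/\cosh\xi u=e^\zeta/\cosh u$, its sum is $e^{\Gamma(u,\zeta)}$.

Let $u(\zeta)$ be the inverse of $\theta_\xi$, and put $g(\zeta)=\Gamma(u(\zeta),\zeta)$. We have shown that $G\ge g$ just to the right of $\zeta_0$. Since $\partial_u\Gamma(u_0,\zeta_0)=0$, we have $g(\zeta_0)=G(\zeta_0)$ and $g'(\zeta_0)=G'(\zeta_0-)$. With $m=\tanh u_0$,
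\[
g''(\zeta_0)=\frac{(2m-u')^2}{2\zeta_0}-(1-m^2)u'^2,\qquad u'=\frac{1-\xi^2}{m-\xi\tanh\xi u_0}.
\]
Now $2\zeta_0(1-m^2)=2u_0/\sinh2u_0$ and $\tanh\xi u_0\le\xi u_0$. So $g''(\zeta_0)>0$ follows from $K(\xi,u_0)>0$, where
\[
K(\xi,u)=\frac{2\tanh u\,(\tanh u-\xi^2u)}{1-\xi^2}-1-\sqrt{\frac{2u}{\sinh2u}}.
\]
On $[0,1/5]\times[1.4,2]$, the function $K$ decreases with $\xi$ because $u>\tanh u$. It increases with $u$ because $\cosh^{-2}2>1/25$. Direct evaluation gives
\[
\Theta_0(1.44)<0.995,\qquad\Theta_{1/7}(1.456)<0.9992,\qquad\Theta_{1/5}(2)>1.25,
\]
\[
K(1/7,\,1.44)>0.007,\qquad K(1/5,\,1.456)>0.003.
\]
The first line shows that $1.44<u_0<2$ always, and that $u_0>1.456$ if $\xi\ge1/7$. The second line then gives $K(\xi,u_0)>0$ in the cases $\xi\le1/7$ and $1/7\le\xi\le1/5$, respectively.

Just to the right of $\zeta_0$, the function $G$ therefore lies strictly above its left tangent at $\zeta_0$. It follows that $G(\zeta_0)<\widehat G(\zeta_0)$. Apply Lemma~\ref{lem:tangent}(a) with $\zeta_*=\zeta_0$, and let $\zeta_1<\zeta_0<\zeta_2$ be the nearest points of $T$.

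\subsubsection{Comparison of the divergences}
By \eqref{eq:twopoint}, $e(\zeta)=\KL(p^\circ\Vert q)$ for all $\zeta\in T$ with $\zeta\le\zeta_1$. Each $P_\zeta$ is convex and invariant under reflection, so it contains a symmetric distribution. As $\zeta\to\zeta_2$, limit points of these are symmetric members of $P_{\zeta_2}$. To apply Lemma~\ref{lem:tangent}(b), it thus suffices to show that $\KL(p\Vert q)<\KL(p^\circ\Vert q)$ for every symmetric $p\in P_{\zeta_2}$. By \eqref{eq:qcond},
\[
\KL(p\Vert q)=-H(p)-\frac12\sum_xp_x\log\big(q(x)q(-x)\big)\le\KL(p^\circ\Vert q)+\log2-H(p).
\]
We show that $H(p)>\log2$.

Let $\omega$ be the mass of $p$ at $0$. Since $a_i\le1$, we have $\omega\le e^{-G(\zeta_2)}\le e^{-1/2}<2/3$. If $\omega>0$, then
\[
H(p)\ge h(\omega)+(1-\omega)\log2>\log2,
\]
because $h(\omega)>\omega\log2$ on $(0,2/3]$. If $\omega=0$, then $H(p)>\log2$ unless $p$ is uniform on a pair $\pm x$. In that case, scaling gives
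\[
R(\Delta_0/x^2,p^\circ)=R(\Delta_0,p)=R_0=R(\Delta_0,p^\circ).
\]
The RD function is strictly decreasing where it is positive, so $p=p^\circ$. But $p^\circ\in P_{\zeta_1}\cap P_{\zeta_2}$ would give $[\zeta_1,\zeta_2]\subseteq T$ by concavity, which is false. Hence $H(p)>\log2$, and Lemma~\ref{lem:tangent}(b) gives the jumps.

\subsubsection{The bound on $\Delta_0$}
Define $u_c$ by $\Theta_0(u_c)=1$ and put $\zeta_c=\log\cosh u_c=u_c/(2\tanh u_c)$. Then $1.44<u_c\le u_0$ and $\zeta_c\le\zeta_0$. For $\zeta\ge\zeta_c$, choose $u>0$ with $\log\cosh u=\zeta$. By \eqref{eq:upper}, $G(\zeta)\le u^2/(4\zeta)$, with equality at $\zeta_c$. With $y=u/(2\zeta)$, this bound has derivative
\[
y\coth u-y^2\le\tfrac14\coth^2(1.44)<\tfrac13.
\]
Therefore $\Delta_0(\zeta_2-\zeta_c)\le G(\zeta_2)-G(\zeta_c)<(\zeta_2-\zeta_c)/3$.

Finally, $M$ equally spaced points have $\xi=0$ for odd $M$ and $\xi=1/(M-1)$ for even $M$, and log-concavity implies \eqref{eq:qcond}. \hfill$\square$

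\section{Proof of Theorem~\ref{thm:absolute}}\label{app:absolute}

Write $S_\X(\zeta)=e^{G(\zeta)}$ for the alphabet $\X$.

\subsubsection{Sufficiency}
We may take $\rho(t)=|t|$ and $x_1<\dots<x_M$. Put $t_0=t_M=1$, and $t_i=\tanh(\zeta(x_{i+1}-x_i)/2)$ for $0<i<M$. The matrix $(e^{-\zeta|x_i-x_j|})$ is positive definite, and the positive vector $a_i=(t_{i-1}+t_i)/2$ satisfies $\sum_ia_ie^{-\zeta|x_i-x_j|}=1$ for all $j$ \cite{leinster,willerton}.

The function $y\mapsto\sum_ia_ie^{-\zeta|x_i-y|}$ is convex between consecutive letters, so $a\in A_\zeta$. The distribution $r=a/|a|$ on $\X$ has $Z_i=1/|a|$ for every $i$, so $a$ and $r$ are optimal. Thus
\[
S_\X(\zeta)=1+\sum_{i=1}^{M-1}\tanh\frac{\zeta(x_{i+1}-x_i)}2.
\]
This function is concave, and so is its logarithm. Every optimal $a$ must satisfy the same $M$ equalities, so $P_\zeta$ is a singleton. Theorem~\ref{thm:criterion} applies.

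\subsubsection{Necessity}
By Theorem~\ref{thm:criterion}, $\log S_\X$ is concave for every finite $\X$. Add $k$ letters whose distances from $\X$ and from each other tend to infinity. For $\zeta>0$, the value of the enlarged program tends to $S_\X+k$. It is at most this number because $a_i\le1$. Conversely, an optimal vector for $\X$, extended by ones, violates the constraints by only $o(1)$, since $\rho$ is unbounded. Hence $\log(S_\X+k)$ is concave for all $k$, and
\[
S_\X=\lim_{k\to\infty}k\log(1+S_\X/k)
\]
is itself concave. By continuity this holds on $[0,\infty)$.

We next show that $\rho$ is subadditive on $[0,\infty)$. Take $\X=\{0,l\}$, and write $\alpha=\rho(y)$ and $\beta=\rho(l-y)$. By symmetry an optimal $a$ has equal entries, so
\[
S_\X(\zeta)=\min_{0\le y\le l}\frac{2}{e^{-\zeta\alpha}+e^{-\zeta\beta}}=\min_{0\le y\le l}\Big[1+\zeta\,\frac{\alpha+\beta}2+\zeta^2\,\frac{\alpha\beta}2\Big]+O(\zeta^3).
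\]
Thus $S_\X'(0)=\min_y(\alpha+\beta)/2$. Suppose that $\min_y(\alpha+\beta)<\rho(l)$. For small $\zeta$, the minimizing $y$ then stays away from $0$ and $l$, so $\alpha\beta$ stays away from zero. This gives $S_\X(\zeta)>1+\zeta S_\X'(0)$, contrary to concavity. Hence $\rho(l)\le\rho(y)+\rho(l-y)$.

Now let $\X\subset[-t,t]$. The letter $y=0$ gives $S_\X(\zeta)\le e^{\zeta\rho(t)}$, and concavity improves this to $S_\X(\zeta)\le1+\zeta\rho(t)$. Constant vectors $a$ on finer and finer uniform grids then give
\begin{equation}\label{eq:volume}
\big(1+\zeta\rho(t)\big)\int_0^{2t}e^{-\zeta\rho(w)}\,dw\ge t.
\end{equation}
Fix $s>0$ and $0<c<\rho(s)/s$. Monotonicity and subadditivity give $\rho(s)\le\lceil s/w\rceil\rho(w)$, so $\rho(w)\ge cw$ for all small $w>0$. As $\zeta\to\infty$, the integral in \eqref{eq:volume} is therefore at most $(1+o(1))/(c\zeta)$, and we obtain $\rho(t)\ge ct$. Thus $\rho(t)/t\ge\rho(s)/s$ for all $s,t>0$, so this ratio is constant. \hfill$\square$

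\end{document}
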